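# Sparse Linear Bandits on Random Action Sets of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case regret of sparse linear bandits is of order $\sqrt{sdT}$ in the data-rich regime and $(sT)^{2/3}$ in the data-poor regime. We ask which regime a random action set belongs to, and find that it belongs to neither. Suppose that $K$ actions are drawn once from the cube, and that the $s$-sparse parameter is chosen afterwards. For all $K,d,s$ and $T$, the minimax regret is $\sqrt{T\min\{T,K,d\log K,s^2\}}$, up to factors logarithmic in $d$ and $T$. Sparse Optimistic Information Directed Sampling (SOIDS) attains the rate $s\sqrt T$ however many actions there are. For arbitrary actions perturbed by noise of size $\sigma$, it attains $(s/\sigma)\sqrt{T\min\{s,\log K\}}$, and we prove a matching lower bound in high dimension. Large perturbed action sets can thus be polynomially harder than random ones.

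## 1 Introduction

In a sparse linear bandit, the mean rewards are linear in an unknown vector of $\mathbb R^d$ with at most $s$ nonzero entries. The worst-case theory has two regimes. When data are plentiful, the optimal regret over $T$ rounds is of order $\sqrt{sdT}$ (Abbasi-Yadkori et al., 2012; Lattimore and Szepesvári, 2020). When the dimension is large and the actions support a well-conditioned design, it is of order $(sT)^{2/3}$ (Hao et al., 2020; Jang et al., 2022). Hao et al. (2021) obtained both rates with one Bayesian algorithm. Schwartz, Flynn and Neu (2025) obtained both for every parameter with SOIDS, under a sparse optimal action condition.

The lower bounds behind these regimes use carefully designed action sets. The experiments of Schwartz et al. instead use points drawn uniformly from $[-1,1]^d$. What is the minimax regret of such a set?

Two features separate this question from contextual problems with random features. First, the actions are drawn only once, and the parameter may depend on them. Second, their number $K$ is arbitrary. The guarantees of SOIDS do not depend on $K$, and the standard data-rich hard instance has $(d/s)^s$ actions. A factor $\log K$ can therefore be as large as $s$, and we never count it as logarithmic.

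We make three contributions.

- On a random action set of any size, SOIDS has regret $\widetilde O(s\sqrt T)$. Up to logarithms, this is never worse than either worst-case rate when that rate is nontrivial. It gains a factor $\sqrt{d/s}$ over the first and $(T/s^2)^{1/6}$ over the second.
- We determine the minimax regret of random action sets for all $K,d,s$ and $T$. In particular, $s^2$ actions in dimension $s^2$ are already as hard as any larger random set.
- For perturbed action sets, we determine the price of having many actions in high dimension. The regret grows like $\sqrt{\log K}$ and then saturates at $s^{3/2}\sqrt T/\sigma$.

## 2 Preliminaries

**Sparse linear bandits.** Let $K,T\ge2$ and $1\le s\le d$. The learner knows these numbers and the action set $\mathcal A=\{a_1,\dots,a_K\}\subset[-1,1]^d$. In round $t$ it draws $A_t$ from a distribution $\pi_t$ on $\mathcal A$ and observes $Y_t=\langle\theta_0,A_t\rangle+\epsilon_t$, where
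$$\theta_0\in\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_1\le1\}.$$
Write $a^*(\theta)$ for an optimal action and $\Delta(a,\theta)=\langle\theta,a^*(\theta)-a\rangle$. The regret is $R_T=\mathbb E\sum_t\Delta(A_t,\theta_0)$, computed with $\mathcal A$ fixed. Our bounds for SOIDS allow conditionally 1-sub-Gaussian noise. The minimax regret
$$R_T^*(\mathcal A)=\inf_{\text{learner}}\ \sup_{\theta_0\in\Theta}R_T$$
is defined with standard Gaussian noise.

**Random and smoothed action sets.** Let $\xi_1,\dots,\xi_K$ be independent and uniform on $[-1,1]^d$. Given arbitrary centers $x_k\in[-1,1]^d$ and $\sigma\in(0,1]$, the *smoothed* action set consists of
$$a_k=(1-\sigma)x_k+\sigma\xi_k.$$
The *random* action set is the case $\sigma=1$. These actions are almost surely dense, so the sparse optimal action condition fails whenever $s<d$.

**Notation.** We set $L=\log(edT/\sigma)$, and $\widetilde O$ hides powers of $L$ only. The letters $c,C$ denote positive absolute constants that may change between lines. The singular values of a matrix $V$ are $\varsigma_1(V)\ge\varsigma_2(V)\ge\cdots$.

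## 3 The algorithm

We use SOIDS with a constant learning rate $\lambda$. The prior $Q_1^+$ picks a nonempty set $S$ of size at most $s$ with probability proportional to $2^{-|S|}/\binom d{|S|}$. It then picks a uniform point of the unit $\ell_1$-ball $\Theta_S$ on those coordinates. The optimistic posterior is
$$\frac{dQ_{t+1}^+}{dQ_1^+}(\theta)\propto\exp\Big(\sum_{u\le t}\big[-\tfrac18(Y_u-\langle\theta,A_u\rangle)^2+\lambda\Delta(A_u,\theta)\big]\Big).$$
For a distribution $Q$ on $\Theta$, the surrogate regret and surrogate information gain are
$$\widehat\Delta_Q(\pi)=\mathbb E_{a\sim\pi}\mathbb E_{\theta\sim Q}\Delta(a,\theta),\qquad \overline{\mathrm{IG}}_Q(\pi)=\tfrac12\mathbb E_{a\sim\pi}\mathrm{Var}_{\theta\sim Q}\langle\theta,a\rangle .$$
Let $\pi_Q$ minimize $\widehat\Delta_Q(\pi)^2/\overline{\mathrm{IG}}_Q(\pi)$, with $0/0=0$. The minimum is finite, because some action has zero surrogate regret if all the variances vanish. SOIDS plays $\pi_t=\pi_{Q_t^+}$.

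## 4 Main results

### 4.1 A regret bound for any number of actions

Set $\kappa=1$ for random action sets, and $\kappa=\min\{s,\log K\}/\sigma^2$ for general smoothed ones.

**Theorem 1.** *Let $D=C\kappa sL^2$ for a sufficiently large $C$. With probability at least $1-(dT)^{-2}$ over $\mathcal A$, every distribution $Q$ on $\Theta$ satisfies*
$$\widehat\Delta_Q(\pi_Q)\le\frac{20}T+\sqrt{D\,\overline{\mathrm{IG}}_Q(\pi_Q)}.\tag{1}$$
*On this event, SOIDS with $\lambda=\sqrt{H/(8DT)}$, where $H=1+s\log(2edT/s)$, satisfies*
$$\sup_{\theta_0\in\Theta}R_T=O\big(sL^{3/2}\sqrt{\kappa T}\big).$$

### 4.2 The minimax regret of a random action set

**Theorem 2.** *Let $\mathcal A$ be a random action set and let $\Psi=\sqrt{T\min\{T,K,d\log K,s^2\}}$. For all $K,d,s$ and $T$,*
$$\frac{c\,\Psi}{\log T}\le\mathbb E\,R_T^*(\mathcal A)\le CL^{3/2}\,\Psi .$$

The rates $\sqrt{KT}$ and $\sqrt{dT\log K}$ are achievable without using sparsity. Up to logarithms, sparsity therefore helps on a random set exactly when $s^2<\min\{T,K,d\log K\}$.

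### 4.3 Large smoothed action sets are harder

**Theorem 3.** *Let $\sigma\le1/8$ and let $r$ be even with $2\le r\le s/2$. Suppose that $K=T^r$, $T\ge C(rs^2/\sigma^2)^3$ and $d\ge T^3$. There are centers for which*
$$\mathbb E\,R_T^*(\mathcal A)\ge \frac{c\,s}{\sigma}\sqrt{\frac{rT}{\log T}}=\frac{c\,s\sqrt{T\log K}}{\sigma\log T}.$$

This matches Theorem 1 up to powers of $L$, from polynomially to exponentially many actions. With $\sigma=1/8$ and $r$ of order $s$, the rate is $s^{3/2}\sqrt T$. A random set of the same size has rate $s\sqrt T$.

## 5 Analysis

### 5.1 Proof of Theorem 1

A large information ratio requires many actions whose rewards can be changed almost independently. We use a version of the star number (Hanneke and Yang, 2015; Foster et al., 2021b) to express this.

**Definition 1.** Actions $b_1,\dots,b_m$ form a *star* if there are $2s$-sparse vectors $v_1,\dots,v_m$ such that, for every $i$,
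$$\|v_i\|_1\le2T,\qquad\langle v_i,b_i\rangle=1,\qquad\sum_{j\ne i}\langle v_i,b_j\rangle^2\le\tfrac12 .$$

The actions of a star are necessarily distinct. A sufficiently large random set approximates every basis vector, so it contains stars of size $d$. We avoid these by looking only at certain optimal actions.

Fix a $1/T$-net $\mathcal N\subset\Theta\setminus\{0\}$ of $\Theta$ in $\ell_1$, with $|\mathcal N|\le(3dT)^s$. It exists by the volume bound on each $\Theta_S$. Let $\mathcal A^\circ=\{a^*(\theta):\theta\in\mathcal N\}$.

**Lemma 1.** *If $\mathcal A^\circ$ contains no star of size $m$, then (1) holds for every $Q$ with $D=256\,m\log(eT)$.*

**Lemma 2.** *There is an $m=O(\kappa sL)$ such that, with probability at least $1-(dT)^{-2}$, the set $\mathcal A^\circ$ contains no star of size $m$.*

**Lemma 3.** *For $\lambda\le1/2$, any sequence of policies satisfies*
$$R_T\le\frac H\lambda+4+\mathbb E\sum_{t=1}^T\Big(2\widehat\Delta_{Q_t^+}(\pi_t)-\frac{\overline{\mathrm{IG}}_{Q_t^+}(\pi_t)}{8\lambda}\Big).$$

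Lemma 2 is the main step and is proved in Appendix C. Lemmas 1 and 3 adapt known arguments and are proved in Appendix B.

Lemmas 1 and 2 give (1). Since $H\le D$, we have $\lambda\le1/2$. Substituting (1) into Lemma 3 and using $2\sqrt{Dx}-x/(8\lambda)\le8\lambda D$ gives
$$R_T\le H/\lambda+8\lambda DT+44=2\sqrt{8HDT}+44.\qquad\square$$

### 5.2 Planting an item in a known list

For the lower bounds, we draw $\theta_0$ from a prior that may depend on $\mathcal A$, and count regret only when $\theta_0\in\Theta$. It suffices to consider deterministic learners that depend measurably on $\mathcal A$. The difficulty is that the learner sees the random data from which the prior is built.

Consider independent items $X_1,\dots,X_B$ with law $\nu$. A learner sees all of them and adaptively queries an environment that holds a hidden variable $X$. There are at most $N$ possible query sequences. Each sequence determines a set of at most $E$ indices, whose items we call *exposed*. The transcript $\Pi$ consists of the queries, the exposed items and the answers. We assume the following.

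- For each fixed query sequence, $\Pi$ is a function of the exposed items, $X$ and independent noise.
- Given the items and $X=x$, the answers have a positive density $p_x(\Pi)$ that depends on the items only through $\Pi$.

Let $J$ be an independent uniform index. Under $\mathbb P_1$ we set $X=X_J$. Under $\mathbb P_0$ we draw $X\sim\nu$ independently of the items. Define $g_\Pi(x)=p_x(\Pi)/\int p_{x'}(\Pi)\,d\nu(x')$, the posterior density of $X$ under $\mathbb P_0$.

**Lemma 4.** *For every $G\ge1$ and every event $F$ determined by $\Pi$,*
$$\mathbb P_1(F\text{ or }J\text{ is exposed})\le\mathbb P_0(F)+\mathbb E_0\!\int(g_\Pi-G)_+\,d\nu+\frac EB+G\sqrt{\frac{\log(N+1)}{2B}}.$$

The proof is in Appendix D.

We also use a standard fact. Suppose two adaptive Gaussian experiments, with densities $p$ and $p'$, differ by standardized mean shifts whose squares sum to at most $\iota$ on every path. Then
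$$\int p^2/p'\le e^\iota,\tag{2}$$
because the squared likelihood ratio is at most $e^\iota$ times a mean-one martingale.

In the next two proofs, $\beta$ is a small absolute constant, and large constants are chosen after $\beta$.

### 5.3 Proof of Theorem 2

For mean rewards in $[-1,1]$, MOSS has regret $O(\sqrt{KT}+K)$, and phased elimination has regret $O(\sqrt{dT\log(KT)})$ (Lattimore and Szepesvári, 2020, Theorems 9.1 and 22.1). Together with Theorem 1 and $R_T\le2T$, these give the upper bound.

For the lower bound, let $\ell=1$ if $K<T^4$, and $\ell=\log K$ otherwise. Set $M_*=\min\{K,d\ell,s^2\}$. Since $M_*\ge\min\{K,d\log K,s^2\}/(4\log T)$, it suffices to prove
$$\mathbb ER_T^*(\mathcal A)\ge c\min\big\{T,\sqrt{M_*T/\log T}\big\}.\tag{3}$$
Let $C_1$ be a large constant.

**The case $M_*\le C_1\log^2K$.** Let $n=\min\{s,\lceil\log K\rceil\}$. Take $\theta_0=h\omega$, where $\omega$ has independent uniform signs on the first $n$ coordinates, is zero elsewhere, and is independent of $\mathcal A$.

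The variables $S_k=\langle\omega,a_k\rangle$ are independent and symmetric, and $\mathbb P(S_k\ge n/5)\ge0.4^n\ge1/(eK)$. With probability at least $0.08$, therefore, $S_1\le0$ and $\max_{k\ge2}S_k\ge n/5$. By symmetry,
$$\mathbb E\max_kS_k=\tfrac12\mathbb E\big[\max_kS_k-\min_kS_k\big]\ge n/125 .$$
Flipping $\omega_j$ changes every mean by at most $2h$, so Pinsker's inequality gives $\mathbb E[\omega_jA_{t,j}]\le h\sqrt T$. The average regret is thus at least $Thn(1/125-h\sqrt T)$. Choosing $h=\min\{1/(250\sqrt T),1/n\}$ proves (3), since $n^2\ge M_*/C_1$.

**The prior when $M_*>C_1\log^2K$.** Now $K$ is as large as we wish. Set
$$n=\min\{K,d,\lfloor s^2/\ell\rfloor\},\qquad u=\sqrt{n\ell},\qquad p=\frac u{2n}.$$
Then $M_*/2\le u^2\le s^2$, and $n\ge\ell$, so $p\le1/2$.

Let $X_k$ consist of the first $n$ coordinates of $a_k$. For an absolute constant $C_0$, the matrix $\mathbf X$ with rows $X_k$ satisfies $\|\mathbf X\|_{\rm op}^2\le C_0K$ with probability at least $1-2e^{-K}$ (Vershynin, 2018, Theorem 4.4.5). Put
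$$\tau^{-2}=\frac{4C_0T\log T}{\beta^2},\qquad h=\min\Big\{\frac{\beta}{\sqrt{T+\tau^{-2}}},\frac1u\Big\}.$$
Given a hidden vector $X\in[-1,1]^n$, let $\omega$ be its vector of signs. Set $\theta_{0,j}=h\zeta_j\omega_j$ for $j\le n$, where the $\zeta_j$ are independent Bernoulli variables with mean $p$. The other coordinates of $\theta_0$ are zero. Our prior takes $X=X_J$.

The support of $\theta_0$ has expected size $u/2$, and action $J$ has expected reward $hu/4$. Chebyshev's and Hoeffding's inequalities show that, with probability at least $1-C/u-Ke^{-u/200}\ge1-\beta$,
$$\|\theta_0\|_0\le u,\qquad\langle\theta_0,a_J\rangle\ge\frac{hu}5,\qquad\max_{k\ne J}\langle\theta_0,a_k\rangle\le\frac{hu}{10}.\tag{4}$$
In particular, $\theta_0\in\Theta$ on this event.

**Simulation with few queries.** Let $b=\lceil T\log K/(\beta^2K)\rceil$ if $K<T^4$, and $b=1$ otherwise. Then $b-1\le T/2$. Identify $\theta_0$ with its first $n$ coordinates. We give a simulator the observation $Z\sim N(\theta_0,\tau^2I_n)$.

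Let $\mathbf X'$ repeat each row of $\mathbf X$ exactly $b-1$ times. On the operator norm event, $\tau^2\mathbf X'\mathbf X'^\top\preceq I$. Adding independent $N(0,I-\tau^2\mathbf X'\mathbf X'^\top)$ noise to $\mathbf X'Z$ then produces $b-1$ correctly distributed, independent rewards for every action. Off this event, the simulator uses zeros instead.

The simulator answers the learner's pulls from this stock. Whenever a pull finds the stock of action $k$ empty, it queries $b$ fresh rewards of that action, which exposes $X_k$. An action pulled $t_k$ times causes $\lfloor t_k/b\rfloor$ queries. Hence there are at most $E=\lfloor T/b\rfloor$ queries and at most $T$ fresh rewards. An unexposed action is pulled at most $T/2$ times.

Condition on the simulator's randomness and on the unused coordinates of the actions. Lemma 4 then applies with $B=K$ and $\log(N+1)\le2E\log K$. Here $Z$ is part of the answers and $\zeta$ is part of the noise.

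**The information in the transcript.** Work under $\mathbb P_0$ and fix the items. By independence of the coordinates and the chain rule,
$$I(X;\Pi)=I(\omega;\Pi)\le\sum_{j\le n}I(\omega_j;\Pi\mid\omega_{-j},\zeta_{-j}).$$
Fix $\omega_{-j}$ and $\zeta_{-j}$. Let $P_\circ$ and $P_\pm$ be the laws of $\Pi$ when $\theta_{0,j}=0$ and $\theta_{0,j}=\pm h$. Given $\omega_j=\pm1$, the law of $\Pi$ is $(1-p)P_\circ+pP_\pm$.

By (2), the $\chi^2$-divergence of this mixture from $P_\circ$ is at most $p^2(e^{\beta^2}-1)\le2p^2\beta^2$. This bounds its KL divergence from $P_\circ$, and hence the $j$th summand. Therefore
$$\mathbb E_0\!\int g_\Pi\log g_\Pi\,d\nu\le2np^2\beta^2=\beta^2\ell/2.\tag{5}$$

**The planted action is rarely exposed.** Apply Lemma 4 with $F=\emptyset$.

If $K<T^4$, take $G=1$. By (5) and Pinsker's inequality, the first error term is at most $\beta/2$. Since $E\le\beta^2K/\log K$, the other two are at most $\beta^2$ and $\beta$.

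If $K\ge T^4$, take $G=K^{1/4}$. The inequality $(g-G)_+\le(g\log g-g+1)/(\log G-1)$ and (5) bound the first error term by $4\beta^2$. Since $E=T\le K^{1/4}$, the other two are at most $K^{-3/4}$ and $K^{-1/8}\sqrt{\log K}$.

In both cases $J$ is exposed with probability at most $3\beta$. Thus, with probability at least $1/2$, (4) holds and action $J$ is pulled at most $T/2$ times. The cumulative gap is then at least $Thu/20$, which proves (3). $\square$

### 5.4 Proof of Theorem 3

We put a large known weight on $r$ coordinates. This forces the learner towards actions whose perturbations on those coordinates are all close to one, and with $T^r$ actions there are enough of them. These coordinates are then effectively unperturbed, and can carry most of the signal without revealing it.

**Construction.** Set
$$\gamma=\min\Big\{1,\sqrt{\tfrac{8\log T}r}\Big\},\quad m=\Big\lceil\frac{s^2}{\sigma^2\gamma^2}\Big\rceil,\quad n=\lfloor s/2\rfloor,\quad\varepsilon=\beta\sqrt{\frac mT},\quad h=\frac{\varepsilon\gamma}n .$$
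Then $1024\le m\le2rs^2/\sigma^2\le T^{1/3}$.

Choose $\phi_1,\dots,\phi_m\in\{\pm1\}^r$, each with coordinate sum zero, such that $|\langle\phi_k,\phi_l\rangle|\le\gamma r$ for $k\ne l$. This is trivial if $\gamma=1$. Otherwise take $\phi_k=(\psi_k,-\psi_k)$ with uniform sign vectors $\psi_k$. Each pair fails with probability at most $2T^{-2}$, so a valid choice exists.

Reserve a set $I$ of $r$ coordinates. Reserve also disjoint blocks $I_{l,i}$, for $l\le m$ and $i\le n$, each of size $B=\lceil(n/\beta)^4T\log K\rceil$. The assumption on $T$ gives $r+mnB\le T^3\le d$.

Split the actions evenly into $m$ groups. A center in group $k$ equals $\phi_k$ on $I$. On every block $I_{l,i}$ it takes the constant value
$$\gamma^{-1}\big(\mathbf 1\{k=l\}-\langle\phi_k,\phi_l\rangle/r\big)\in[-1,1],$$
and elsewhere it is zero. Draw $l\in[m]$ and $j_i\in I_{l,i}$ uniformly. Viewing $\phi_l$ as supported on $I$, set
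$$\theta_0=\frac1{2r}\mathbf 1_I+\frac\varepsilon r\phi_l+h\sum_{i\le n}e_{j_i}\in\Theta .$$

For an action $a$ with perturbation $\xi_a$, let $y(a)=r^{-1}\sum_{j\in I}(1-\xi_{a,j})\in[0,2]$ and $z_l(a)=\langle\phi_l,\xi_a\rangle/r$. Since $\phi_l$ sums to zero, $|z_l(a)|\le\min\{y(a),1\}$. If $a$ is in group $k$, its mean reward is
$$\frac\sigma2(1-y(a))+(1-\sigma)\varepsilon\mathbf 1\{k=l\}+\sigma\varepsilon z_l(a)+\sigma h\sum_{i\le n}\xi_{a,j_i}.\tag{6}$$
The last two terms together have absolute value at most $\varepsilon/4$.

**Small regret requires finding $l$.** An action has $y(a)\le\varepsilon$ with probability at least $(\varepsilon/2)^r$. Moreover $\frac K{2m}(\varepsilon/2)^r\ge\beta^2T/8$. So group $l$ contains such an action with probability at least $1-\beta$.

On this event the optimal reward is at least $(\sigma+\varepsilon)/2$. Every action outside group $l$ has gap at least $\varepsilon/4$, and every action has gap at least $\sigma y(a)/2-3\varepsilon/4$.

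Stop the learner just before $\sum_t\sigma y(A_t)$ would exceed $2\varepsilon T$. If this happens, the original learner has cumulative gap at least $\varepsilon T/4$. Let $F_l$ be the event that the stopped learner plays group $l$ more than $T/2$ times. Outside $F_l$, the cumulative gap is at least $\varepsilon T/8$ whether or not the learner was stopped.

**Replacing the planted columns.** Fix $l$. One at a time, replace the columns $(\xi_{a,j_i})_a$ in (6) by fresh uniform vectors of $[-1,1]^K$.

At step $i$, condition on all perturbations outside $I_{l,i}$ and on the other $n-1$ hidden columns. Apply Lemma 4 with the columns of $I_{l,i}$ as items. Here $E=0$ and $\log(N+1)\le2T\log K$.

Changing the hidden column shifts each mean by at most $2\sigma h$, and $4\sigma^2h^2T\le72\beta^2$. Jensen's inequality and (2) give
$$\mathbb E_0\!\int g_\Pi^2\,d\nu\le\sup_{x,x'}\int p_x^2/p_{x'}\le4 .$$
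Use $(g-G)_+\le g^2/(4G)$ with $G=n/\beta$. The step then costs at most $1/G+G\sqrt{T\log K/B}\le2\beta/n$. Writing $\widetilde P_l$ for the law after all $n$ replacements, we obtain
$$\mathbb P(F_l\mid l)\le\widetilde P_l(F_l)+2\beta .$$

**Removing the signal.** Let $\widetilde P$ be obtained from $\widetilde P_l$ by deleting the second and third terms of (6). It does not depend on $l$. Let $N_l$ count the pulls of group $l$. The chain rule, the bound $z_l^2\le2y$ and the stopping rule give
$$\mathrm{KL}(\widetilde P\,\|\,\widetilde P_l)\le\varepsilon^2\,\mathbb E_{\widetilde P}N_l+4\sigma\varepsilon^3T .$$
Since $m^3\le T$, the average over $l$ is at most $2\beta^2$. The events $F_l$ are disjoint, so Pinsker's inequality gives
$$\frac1m\sum_l\mathbb P(F_l\mid l)\le\frac1m+3\beta .$$
The average regret is therefore at least $\varepsilon T/16=\beta\sqrt{mT}/16$. Finally, $m\ge rs^2/(8\sigma^2\log T)$. $\square$

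## 6 Conclusion

On a random action set, the difficulty of a sparse linear bandit is governed by $\min\{K,d\log K,s^2\}$, and no $T^{2/3}$ phase occurs. Perturbing an arbitrary set also gives a dimension-free $\sqrt T$ bound, but a large number of actions can undo part of the perturbation.

We have not optimized the logarithmic factors. Our bounds for SOIDS assume a known horizon and exact posterior expectations. The smoothed minimax rate outside the range of Theorem 3 is not determined here.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. AISTATS, 2012.
- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 2009.
- K. Ball. Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376, 1989.
- Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 2002.
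- T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics*, 2017.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021a.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. COLT, 2021b.
- S. Hanneke, L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- B. Hao, T. Lattimore, M. Wang. High-dimensional sparse linear bandits. NeurIPS, 2020.
- B. Hao, T. Lattimore, W. Deng. Information directed sampling for sparse linear bandits. NeurIPS, 2021.
- K. Jang, C. Zhang, K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. NeurIPS, 2022.
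- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. NeurIPS, 2018.
- T. Lattimore, K. Crammer, C. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. NeurIPS, 2015.
- T. Lattimore, A. György. Mirror descent and the information ratio. COLT, 2021.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- Z. Liu, H. Wang, B. Waggoner, Y. Liu, L. Chen. A smoothed analysis of online Lasso for the sparse linear contextual bandit problem. arXiv:2007.08561, 2020.
- G. Neu, M. Papini, L. Schwartz. Optimistic information directed sampling. COLT, 2024.
- L. Schwartz, H. Flynn, G. Neu. Sparse optimistic information directed sampling. NeurIPS, 2025.
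- V. Sivakumar, Z. S. Wu, A. Banerjee. Structured linear contextual bandits: a sharp and geometric smoothed analysis. ICML, 2020.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Related work

**Fixed action sets.** Lattimore et al. (2015) obtain regret $\widetilde O(s\sqrt T)$ on the full hypercube, where coordinates can be chosen separately. Hao et al. (2020) and Jang et al. (2022) obtain dimension-free $\sqrt T$ rates under a minimum signal condition. Theorem 1 needs neither a product action set nor a condition on the signal.

**Smoothed contexts.** Following Spielman and Teng (2004), Kannan et al. (2018) studied bandits with perturbed contexts. Sivakumar et al. (2020) and Liu et al. (2020) treated sparse parameters. These works draw new perturbations in every round and use them to establish restricted eigenvalue conditions for the observed design. In our model, the learner may keep playing a few fixed actions.

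**Techniques.** Lemma 1 follows the route from star numbers to disagreement coefficients to decoupling in Foster et al. (2021a,b). It also uses an optimality argument of Lattimore and György (2021). Lemma 3 is a constant-rate version of Theorem 1 of Schwartz et al. (2025), which builds on Zhang (2022) and Neu et al. (2024). The comparison of trace and Frobenius norm in Appendix C is the usual tool for bounding the rank of a near-identity matrix (Alon, 2009).

Random sparse supports are classical in lower bounds for detection and for dense linear functionals (Baraud, 2002; Cai and Guo, 2017). The nearly orthogonal vectors of Section 5.4 come from lower bounds for misspecified linear models (Du et al., 2020; Lattimore et al., 2020).

## B From stars to regret

### B.1 Proof of Lemma 1

Draw $\theta,\theta'\sim Q$ independently. Let $a\in\mathcal A^\circ$ be optimal for a net point nearest to $\theta$, and let $\pi$ be the law of $a$. Put $v=\theta-\theta'$, and write $\|w\|_\pi^2=\sum_b\pi(b)\langle w,b\rangle^2$. Then
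$$\widehat\Delta_Q(\pi)\le\frac2T+\mathbb E\langle v,a\rangle,\qquad\mathbb E\|v\|_\pi^2=4\,\overline{\mathrm{IG}}_Q(\pi).$$
For $b$ in the support of $\pi$, define
$$f(b)=\sup\big\{\langle w,b\rangle^2/\|w\|_\pi^2:\ w\in\Theta-\Theta,\ \langle w,b\rangle\ge1/T\big\},$$
with $\sup\emptyset=0$.

We claim that $\pi(f>x)\le16m/x$ for all $x>0$. We may assume $x\ge8$. Each $b$ with $f(b)>x$ has a $2s$-sparse witness $w_b$ with $\langle w_b,b\rangle=1$, $\|w_b\|_1\le2T$ and $\|w_b\|_\pi^2<1/x$.

Draw $n=\lfloor x/4\rfloor\ge x/8$ independent actions $b_i\sim\pi$. Call $i$ good if $f(b_i)>x$ and $\sum_{j\ne i}\langle w_{b_i},b_j\rangle^2\le1/2$. By Markov's inequality, each index is good with probability at least $\pi(f>x)/2$. The good actions form a star, so $n\,\pi(f>x)/2\le m$. This proves the claim.

Let $U=16mT$. Pointwise,
$$\langle v,a\rangle\le\frac1T+2\cdot\mathbf 1\{f(a)>U\}+\sqrt{\min\{f(a),U\}}\,\|v\|_\pi .$$
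Integrating the claim gives $\mathbb E\min\{f(a),U\}\le16m\log(eT)$. By Cauchy–Schwarz,
$$\widehat\Delta_Q(\pi)\le\frac5T+8\sqrt{m\log(eT)\,\overline{\mathrm{IG}}_Q(\pi)} .$$
If $\widehat\Delta_Q(\pi)\ge10/T$, then $\pi$ has information ratio at most $256m\log(eT)$. So does $\pi_Q$, and (1) follows.

Otherwise, let $\delta=\widehat\Delta_Q(\pi_Q)$, which we may assume positive. Comparing $\pi_Q$ with $(1-\alpha)\pi_Q+\alpha\pi$ gives
$$(1-\alpha)\delta^2\le\big((1-\alpha)\delta+\alpha\widehat\Delta_Q(\pi)\big)^2.$$
Differentiating at $\alpha=0$ yields $\delta\le2\widehat\Delta_Q(\pi)\le20/T$. $\square$

### B.2 Proof of Lemma 3

Write $z_t=\langle\theta-\theta_0,A_t\rangle$ and
$$Z_t=\int\exp\Big(\sum_{u\le t}\big[\tfrac14z_u\epsilon_u-\tfrac18z_u^2+\lambda\Delta(A_u,\theta)\big]\Big)\,dQ_1^+(\theta).$$
Given the past and $A_t$, sub-Gaussianity bounds the expectation of $Z_t/Z_{t-1}$ by
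$$\int e^{-3z_t^2/32+\lambda\Delta(A_t,\theta)}\,dQ_t^+\le1+\int\Big(2\lambda\Delta(A_t,\theta)-\frac{z_t^2}{16}\Big)dQ_t^+ .$$
Here we used $|z_t|\le2$ and $0\le\lambda\Delta\le1$. A second moment is at least the variance, so Jensen's inequality gives
$$\mathbb E\log Z_T\le\mathbb E\sum_t\Big(2\lambda\widehat\Delta_{Q_t^+}(\pi_t)-\tfrac18\overline{\mathrm{IG}}_{Q_t^+}(\pi_t)\Big).$$

Let $S$ have size $s$ and contain the support of $\theta_0$. Let $P$ be uniform on $(1-1/T)\theta_0+\Theta_S/T$. Then $\mathrm{KL}(P\|Q_1^+)\le s\log T+\log\big(2^s\binom ds\big)\le H-1$, and $\|\theta-\theta_0\|_1\le2/T$ on the support of $P$. The gaps are 2-Lipschitz in $\ell_1$. The variational formula for $\log Z_T$ therefore gives
$$\mathbb E\log Z_T\ge\lambda(R_T-4)-\frac1{2T}-(H-1).$$
Combining the two bounds proves the lemma. $\square$

## C Excluding large stars: proof of Lemma 2

### C.1 Discretization, selection and small balls

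Given a star of size $m$, round the coordinates of each $v_i$ towards zero to multiples of $1/(16sm)$. This moves $v_i$ by at most $1/(8m)$ in $\ell_1$. Let $V$ and $\mathbf B$ have the rounded vectors and the actions as their rows. Then $M=V\mathbf B^\top$ satisfies
$$M_{ii}\ge\tfrac78,\qquad\sum_jM_{ij}^2\le2\qquad\text{for every }i.\tag{7}$$
Put $\Gamma=2s\log(65dTsm)$. There are at most $e^\Gamma$ possible rounded vectors, and $m|\mathcal N|\le e^\Gamma$.

The next lemma removes the dependence on $K$. It rests on the fact that optimality for a sparse parameter involves only $s$ coordinates of an action.

**Lemma 5.** *Let $\mathcal E$ be a measurable set of $m$-tuples of vectors. Suppose that for all distinct $k_1,\dots,k_m$ and all sets $S_1,\dots,S_m$ of size $s$,*
$$\mathbb P\big((a_{k_1},\dots,a_{k_m})\in\mathcal E\ \big|\ \xi_{k_1,S_1},\dots,\xi_{k_m,S_m}\big)\le p$$
*almost surely. Then the probability that some $m$ distinct elements of $\mathcal A^\circ$ form a tuple in $\mathcal E$ is at most $e^{m\Gamma}p$.*

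*Proof.* Fix $\theta^1,\dots,\theta^m\in\mathcal N$, and sets $S_j$ of size $s$ containing their supports. These parameters are nonzero, so ties have probability zero.

For a tuple $\mathbf k$ of distinct indices, let $O_{\mathbf k}$ be the event that, for every $j$, action $k_j$ beats all actions outside $\mathbf k$ under $\theta^j$. It holds whenever $a_{k_j}=a^*(\theta^j)$ for all $j$. It depends only on the actions outside $\mathbf k$ and on the coordinates $\xi_{k_j,S_j}$. Hence
$$\mathbb P\big(O_{\mathbf k},\ (a_{k_j})_j\in\mathcal E\big)\le p\,\mathbb P(O_{\mathbf k}).$$
On $O_{\mathbf k}$, each $k_j$ is among the best $m$ actions for $\theta^j$. Thus $\sum_{\mathbf k}\mathbb P(O_{\mathbf k})\le m^m$. Summing over the $|\mathcal N|^m$ tuples of parameters finishes the proof. $\square$

**Lemma 6.** *Let $V$ be a fixed matrix of rank at least $r$, and let $|S|=q<r$. For every $t>0$,*
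$$\mathbb E\big[e^{-t\|Va_k\|_2^2}\ \big|\ \xi_{k,S}\big]\le\prod_{i=q+1}^r\frac{\sqrt{\pi/t}}{\sigma\,\varsigma_i(V)} .$$

*Proof.* Delete the columns in $S$. By interlacing, the $i$th singular value of the remaining matrix is at least $\varsigma_{i+q}(V)$.

Ball (1989) proved that a central section of codimension $j$ of the unit-volume cube has volume at most $2^{j/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality. So the projection of $\xi_{k,S^c}$ onto the leading $r-q$ right singular vectors has density at most one. Keep only these $r-q$ components of $\|Va_k\|_2^2$ and integrate against Lebesgue measure. This gives the stated product of Gaussian integrals. $\square$

### C.2 Random action sets

Let $\sigma=1$, $r=\lceil CsL\rceil$, $m=32r$ and $\rho=e^8\sqrt{\pi/r}$. Fix $V$ and distinct action indices, and condition as in Lemma 5. We show that (7) has probability at most $e^{-cm^2}$, with $c$ independent of $C$.

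Suppose first that $\varsigma_r(V)\ge\rho$. Since $r\ge2s$, Markov's inequality and Lemma 6 with $t=r$ give
$$\mathbb P(\|M\|_F^2\le2m)\le e^{2rm}e^{-8(r-s)m}\le e^{-2rm}.$$

Suppose instead that $\varsigma_r(V)<\rho$. Let $P$ project onto the leading $r$ left singular vectors of $V$. The rows $w_j$ of $(I-P)V$ have norm at most $\rho$. Under (7), $\operatorname{tr}(PM)\le\sqrt r\,\|M\|_F\le m/4$, and therefore
$$\sum_j\langle w_j,b_j\rangle=\operatorname{tr}((I-P)M)\ge5m/8 .$$
For large $C$, the conditioned coordinates contribute at most $m\rho\sqrt s\le m/8$. The other coordinates are independent, centered and bounded by one. By Hoeffding's inequality, they contribute $m/2$ or more with probability at most $e^{-m/(8\rho^2)}\le e^{-cm^2}$.

There are at most $e^{m\Gamma}$ choices of $V$. By Lemma 5, a star of size $m$ exists in $\mathcal A^\circ$ with probability at most $e^{2m\Gamma-cm^2}$. Since $\Gamma=O(s(L+\log C))$, this is at most $e^{-m}\le(dT)^{-2}$ for large $C$.

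### C.3 Smoothed action sets

With arbitrary centers, the actions are no longer centered and the Hoeffding step fails. We replace it by a deterministic statement.

**Lemma 7.** *Suppose that $V$ has $2s$-sparse rows, $\mathbf B$ has entries in $[-1,1]$, and (7) holds. If $m\ge64r$, then $V$ has $r$ rows that can be ordered so that each is at distance at least $\rho=1/(12\sqrt{rs})$ from the span of the preceding ones.*

*Proof.* Otherwise greedy selection stops with fewer than $r$ rows, and every row is within $\rho$ of their span. Let $S$ be the union of their supports, so $|S|\le2rs$.

Let $W$ be the matrix of residuals after projection onto this span. Split $W=W'+W''$ into its columns inside and outside $S$. The rows of $W''$ are $2s$-sparse. Let $Z$ be $W'$ minus its best rank-$r$ approximation. Its rows are supported on $S$ and have norm at most $\rho$, and $\|Z\|_{\rm op}^2\le m\rho^2/r$.

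Put $R=(Z+W'')\mathbf B^\top$. Then $M-R$ has rank at most $2r$, and
$$|R_{ii}|\le(\sqrt{2rs}+\sqrt{2s})\rho\le\tfrac14,\qquad\|R\|_F\le\|Z\|_{\rm op}\sqrt{2rsm}+m\rho\sqrt{2s}\le\frac m{4\sqrt r}.$$
Consequently,
$$\frac{5m}8\le\operatorname{tr}(M-R)\le\sqrt{2r}\Big(\sqrt{2m}+\frac m{4\sqrt r}\Big)\le\frac{1+\sqrt2}4\,m,$$
which is a contradiction. $\square$

Now set
$$r=\min\{\lceil2\log K\rceil,\lceil CsL\rceil\},\qquad m=\lceil C(rs/\sigma^2+sL)\rceil=O(\kappa sL).$$
Again $\Gamma=O(s(L+\log C))$. For large $C$, and with $\rho$ as in Lemma 7, we therefore have
$$m\ge\max\{64r,2\Gamma\},\qquad CsL\ge4\Gamma,\qquad\frac{\sqrt{\pi/m}}{\sigma\rho}\le e^{-8}.$$

By Lemma 7, a star yields a matrix $V_0$ of $r$ rounded rows such that
$$\prod_{i\le r}\varsigma_i(V_0)\ge\rho^r,\qquad\varsigma_1(V_0)\le2T\sqrt r,\qquad\|V_0\mathbf B^\top\|_F^2\le2r .$$
There are at most $e^{r\Gamma}\le e^{rm/2}$ choices of $V_0$. Fix one with the first two properties. Fix also distinct action indices, and condition on $q\le r/2$ coordinates of each action. Markov's inequality and Lemma 6 with $t=m$ give
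$$\mathbb P\big(\|V_0\mathbf B^\top\|_F^2\le2r\big)\le e^{2rm}\Big[e^{-8(r-q)}\big(2T\sqrt r/\rho\big)^q\Big]^m\le e^{-2rm}\big(24Tr\sqrt s\big)^{qm}.$$

If $r=\lceil2\log K\rceil$, take $q=0$ and sum over the $K^m\le e^{rm/2}$ tuples of actions.

Otherwise $r\ge4\Gamma\ge2s$. Take $q=s$ and apply Lemma 5. Since $(24Tr\sqrt s)^s\le e^\Gamma$, the additional factors total at most $e^{2m\Gamma}\le e^{rm/2}$.

In both cases, summing over $V_0$ bounds the probability of a star by $e^{-rm}\le(dT)^{-2}$. This proves Lemma 2. $\square$

## D Proof of Lemma 4

The law of $(X_1,\dots,X_B,J,\Pi)$ under $\mathbb P_1$ has density $g_\Pi(X_J)$ with respect to its law under $\mathbb P_0$. With $f_\Pi=\min\{g_\Pi,G\}$, it follows that
$$\mathbb P_1(F^c,\ J\text{ unexposed})\ge\mathbb E_0\Big[\mathbf 1_{F^c}\,\frac1B\sum_{j\text{ unexposed}}f_\Pi(X_j)\Big].\tag{8}$$

Work under $\mathbb P_0$. For each fixed query sequence $\mathbf q$, let $\Pi(\mathbf q)$ be the transcript it would produce, and define
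$$W_{\mathbf q}=\frac1B\sum_{j\text{ not exposed by }\mathbf q}\Big(\int f_{\Pi(\mathbf q)}\,d\nu-f_{\Pi(\mathbf q)}(X_j)\Big).$$
The items in this sum are independent of $\Pi(\mathbf q)$. By Hoeffding's lemma, $W_{\mathbf q}$ is sub-Gaussian with variance proxy $G^2/(4B)$. Thus $W=\max\{0,\max_{\mathbf q}W_{\mathbf q}\}$ satisfies
$$\mathbb E_0W\le G\sqrt{\frac{\log(N+1)}{2B}}.$$

Since $\int f_\Pi\,d\nu=1-\int(g_\Pi-G)_+\,d\nu$, the sequence the learner actually chooses satisfies
$$\frac1B\sum_{j\text{ unexposed}}f_\Pi(X_j)\ge1-\int(g_\Pi-G)_+\,d\nu-\frac EB-W .$$
All three subtracted terms are nonnegative. Substituting into (8) and taking complements proves the lemma. $\square$
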